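# An Online Algorithm for Cancelling Unknown Tones at the Minimax Rate and Tracking Muscle Contraction Levels under Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—Objective: A tracker of EMG power cannot tell muscle activity from power line interference. We determine the cost of causally removing an interference that is known only to be bounded and to obey some linear recurrence of order $k$, such as a sum of $k/2$ tones with arbitrary frequencies. Methods: We regress on the algorithm's own past estimates of the interference, and we keep the residual spectrum small on connected sets of time-frequency cells. Results: One deterministic algorithm, using $O(T^3)$ operations for $T$ samples, has square-loss regret $O(k\log(eAT/k))$ on every bounded sequence against every such interference of amplitude at most $A$. It knows neither $k$ nor $A$ and needs no frequency separation. The bound is minimax optimal when $A$ is at most polynomial in $T/k$. Conclusion: Not knowing the frequencies costs only a constant factor in regret, even in polynomial time. Significance: The levels of $C$ contractions can be tracked with expected cumulative squared error $O((C+1)\log T+k\log(eAT/k))$, so the strength of the interference enters only through its logarithm.**

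## I. INTRODUCTION

The contraction level of a muscle is commonly read from the variance of its electromyography (EMG) signal. Gokcesu, Gokcesu, Ertan and Ergeneci [1] track this variance online, with log-loss regret of order $(C+1)\log^2T$ for $C$ contractions. They are motivated by power line interference (PLI). Their benchmark, however, is the variance of the *recorded* signal. A tone of amplitude $a$ raises that variance by about $a^2/2$, so a tracker with no regret can still misreport the muscle at every sample. A guarantee about the muscle requires a guarantee for removing the interference.

Classical cancellers use a reference input [2] or tune a notch by local search [3]. If the frequencies are known, cancellation is online linear regression with $k$ features, whose regret is $O(k\log T)$ [4], [5]. If they are unknown, the problem is not convex. A mixture over a grid of frequencies retains logarithmic regret, but it takes time $T^{\Theta(k)}$.

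One line of work obtains tractable methods under Gaussian noise. For well-separated frequencies, the offline cumulative error $O(k\log T)$ is achieved in [6]. The adaptive filters of Juditsky, Nemirovski and their coauthors need no separation [7], [8], and Ostrovskii [9] brings their offline error to $O(k\log T\log^2(ek)\log(eT/k))$. For causal filters, the dependence on $k$ in [9] is at least quadratic. It is also shown there that an exactly reproducing causal filter of length $n$ may need squared norm of order $k^2/n$.

Another line studies online prediction of linear dynamical systems [10], [11], recently with logarithmic or polylogarithmic bounds [12]–[14]. These results concern the outputs of such systems under assumptions on their spectra or disturbances. To our knowledge, no polynomial-time method was known to attain the minimax regret against unknown tones on arbitrary sequences.

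We give such a method. For every $x_1,\ldots,x_T\in[-1,1]$, its predictions satisfy

$$\sum_{t=1}^T(x_t-\hat x_t)^2\le\sum_{t=1}^T(x_t-v_t)^2+O\Big(k\log\frac{eAT}{k}\Big)\tag{1}$$

simultaneously for all $k\le T$, all $A\ge1$ and all sequences $v$ that are bounded by $A$ and obey a recurrence of order $k$.

The proof has three parts.

1. We fit a long autoregression to our own past estimates of the interference. Its learning cost is $O(k\log(eAT/k))$ plus a small multiple of our estimation error, and the curvature of the loss absorbs the second term.
2. We construct causal filters that reproduce the interference approximately. This avoids the $k^2$ barrier.
3. We arrange that, across all time scales, the spectra of these filters concentrate on connected sets. This reduces the search over frequencies to polynomially many tests without losing a logarithm.

Several ingredients are borrowed. Reproducing filters come from [7], [8], and their construction from the Christoffel function comes from [9]. Regression on a model's own outputs is familiar from output-error identification [15]. Connected supports save a logarithm in structured sparse recovery [16]. Our prediction rule is a form of defensive forecasting [17], with second-order exponential potentials as in [18].

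Section II sets up the problem. Section III builds filters for a known interference. Section IV gives the algorithm for an unknown interference and proves the main theorems. Section V compares it with two oracles, and Section VI concludes.

## II. PRELIMINARIES

### A. EMG Signal Modeling under Interference

We observe $x_1,\ldots,x_T\in[-X,X]$, where $T$ and $X$ are known. We think of a sample as

$$x_t=y_t+v_t+d_t,\tag{2}$$

where $y_t$ is the clean EMG signal, $v_t$ is the interference and $d_t$ is any further disturbance. No probabilistic assumption is made before Theorem 3.

For $1\le k\le T$ and $A\ge1$, let $\mathcal V(k,A)$ be the set of real sequences $(v_t)_{t\ge1}$ such that $\sup_{t\ge1}|v_t|\le A$ and

$$v_t=\alpha_1v_{t-1}+\cdots+\alpha_kv_{t-k},\qquad t>k,\tag{3}$$

for some real $\alpha_1,\ldots,\alpha_k$. Subject to the amplitude bound, this class contains every waveform of period $k$. It also contains every sum of $\lfloor k/2\rfloor$ damped or undamped sinusoids, however close their frequencies are.

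### B. Cancellation and the Notion of Regret

Write $[s]_a=\max(-a,\min(a,s))$. Before seeing $x_t$, the algorithm predicts $\hat x_t\in[-X,X]$. It then forms the cleaned sample and the interference estimate

$$g_t\triangleq[x_t-\hat x_t]_1,\qquad w_t\triangleq x_t-g_t.\tag{4}$$

Its regret against $v$ is

$$R_T(v)\triangleq\sum_{t=1}^Tg_t^2-\sum_{t=1}^T(x_t-v_t)^2.\tag{5}$$

If $X\le1/2$, the clipping is inactive and (5) is the usual square-loss regret. For larger $X$, clipping lets us treat interference far stronger than the EMG signal.

### C. Time Blocks and Frequency Cells

Until the proof of Theorem 2, let $T=2^{J+1}\ge128$. Define

$$I_j=\{2^j+1,\ldots,2^{j+1}\},\qquad p_j=2^j/4,\qquad n_j=2^j/32.$$

For $6\le j\le J$, a *cell* of level $j$ is a pair $q=(j,l)$, with $l$ taken modulo $2^{j+1}$. Its frequency is $\omega_q=2\pi l/2^{j+1}$, and its arc is $[\omega_q,\omega_q+2\pi/2^{j+1}]$. Let $\mathcal Q_j$ be the set of cells of level $j$.

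We join $(j,l)$ to its neighbors $(j,l\pm1)$ and, if $j<J$, to its children $(j+1,2l)$ and $(j+1,2l+1)$. This graph has fewer than $2T$ vertices and maximum degree $5$. Connectedness always refers to this graph.

### D. Notations and Classical Facts

We write $f\lesssim h$ if $f\le ch$ for an absolute constant $c$. Norms are Euclidean. Set

$$\Gamma\triangleq k\log(eAT/k),$$

and let $j_0$ be the least integer with $2^{j_0}\ge64k$. Then

$$2^{j_0}\lesssim\Gamma,\qquad k(J-j_0+1)\lesssim\Gamma,\qquad\log T\le\Gamma.\tag{6}$$

A polynomial $P(z)=\sum_lP_lz^l$ acts on sequences by $(P*v)_t=\sum_lP_lv_{t-l}$, where $v_t=0$ for $t\le0$. The mean of a $2\pi$-periodic function $\mu$ is denoted by $\langle\mu\rangle$. We use three classical facts (see, e.g., [19]).

*1) Conjugate Function:* For smooth real periodic $\mu$, let

$$\tilde\mu(\omega)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}\mu(\tau)\cot\frac{\omega-\tau}2\,d\tau.\tag{7}$$

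Then $\mu+i\tilde\mu$ extends analytically to the unit disk, with value $\langle\mu\rangle$ at the origin. By Kolmogorov's inequality, the set $\{|\tilde\mu|>s\}$ has measure $\lesssim\langle|\mu|\rangle/s$ in one period. As can be checked on each harmonic,

$$\tilde\mu'(\omega)=\frac1{4\pi}\int_0^\pi\frac{2\mu(\omega)-\mu(\omega+\tau)-\mu(\omega-\tau)}{\sin^2(\tau/2)}\,d\tau.\tag{8}$$

*2) Fejér–Riesz Factorization:* A strictly positive even trigonometric polynomial of degree less than $n$ equals $|F(e^{i\omega})|^2$ for a real polynomial $F$ of degree less than $n$. One can take $F(0)>0$, with no zeros of $F$ in the closed unit disk.

*3) Jackson Kernel:* There is a nonnegative even trigonometric polynomial $\mathcal J_n$ of degree $2n-2$ and mean $1$ such that $\mathcal J_n(\tau)\lesssim n(1+n|\tau|)^{-4}$ for $|\tau|\le\pi$.

## III. CANCELLING A KNOWN INTERFERENCE

We first construct predictive filters for a given interference. They are used only in the analysis. Throughout this section, $j_0\le J$, and $v$ satisfies (3) and

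$$\sum_{t\ge1}v_t^2\le A^3T^2/k.\tag{9}$$

A slight damping will later reduce the general case to this one.

For a length $n$, let $\mathbf v_s=(v_{s+1},\ldots,v_{s+n})^\top$ and $\mathbf a(\omega)=(e^{-i\omega},\ldots,e^{-in\omega})^\top$. Define

$$K_n=\sum_{s\ge0}\mathbf v_s\mathbf v_s^\top,\qquad\Sigma_n=I+\frac T{kn}K_n,\qquad\chi_n=1-\frac1n\mathbf a^*\Sigma_n^{-1}\mathbf a.\tag{10}$$

The function $\chi_n$ is a regularized form of the Christoffel function in [9]. It is an even trigonometric polynomial of degree less than $n$. By (3), $K_n$ has rank at most $k$, so

$$0\le\chi_n<1,\qquad\langle\chi_n\rangle=\tfrac1n\operatorname{tr}(I-\Sigma_n^{-1})\le k/n.\tag{11}$$

Let $F_n$ be the Fejér–Riesz factor of $1-\chi_n$.

**Lemma 1.** *We have $\chi_{2n}\le\chi_n$ pointwise, and*

$$\sum_{j=j_0}^Jn_j\big\langle-\log(1-\chi_{n_j})\big\rangle\lesssim\Gamma,\tag{12}$$

$$\sum_{t\ge n}(F_n*v)_t^2\le k^2/T.\tag{13}$$

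*Proof.* A positive semidefinite $2\times2$ block matrix is at most twice its block diagonal. Both diagonal blocks of $K_{2n}$ are at most $K_n$. Hence $\Sigma_{2n}\preceq\Sigma_n\oplus\Sigma_n$, and inversion gives $\chi_{2n}\le\chi_n$.

For (12), let $n$ be even. Write $\Sigma_n^{-1}=L^\top L$, where $L$ is the inverse of the lower triangular Cholesky factor of $\Sigma_n$. Let $\bar\Sigma$ be the leading block of $\Sigma_n$ of size $n/2$. Define $\bar\chi$ from $\bar\Sigma$ by the last formula of (10), with length $n/2$. As in (11), $0\le\bar\chi<1$ and $\langle\bar\chi\rangle\le2k/n$. Since $L$ is triangular,

$$Q\triangleq\frac2n\sum_{r>n/2}|(L\mathbf a)_r|^2=2(1-\chi_n)-(1-\bar\chi)\le(1-\chi_n)(1+\bar\chi).$$

Jensen's formula gives $\langle\log|(L\mathbf a)_r|\rangle\ge\log L_{rr}$. By concavity of the logarithm,

$$\langle\log Q\rangle\ge\frac2n\sum_{r>n/2}\log L_{rr}^2=-\frac2n\log\frac{\det\Sigma_n}{\det\bar\Sigma}.$$

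The matrix $\Sigma_{n/2}-I=2(\bar\Sigma-I)$ has rank at most $k$, so $\det\bar\Sigma\ge2^{-k}\det\Sigma_{n/2}$. Therefore

$$n\langle-\log(1-\chi_n)\rangle\le2\log\frac{\det\Sigma_n}{\det\Sigma_{n/2}}+4k.$$

The determinants telescope over $n=n_{j_0},\ldots,n_J$. By (9) and the rank bound, $0\le\log\det\Sigma_n\le k\log(1+(AT/k)^3)$. Together with (6), this proves (12).

For (13), let $P^{(r)}(z)=n^{-1/2}\sum_{l=1}^nL_{rl}z^{n-l}$. Then $\sum_r|P^{(r)}|^2=|F_n|^2$ on the unit circle, and

$$\sum_r\sum_{t\ge n}(P^{(r)}*v)_t^2=\tfrac1n\operatorname{tr}(\Sigma_n^{-1}K_n)\le k^2/T.$$

We now use the minimum energy-delay argument for minimum-phase filters [20]. The vector filter $(P^{(r)}/F_n)_r$ is a causal isometry of $\ell^2$, and it maps $F_n*v$ to $(P^{(r)}*v)_r$. Applying it to the input truncated at time $n-1$ shows that, before time $n$, the output has no more energy than the input. The total energies are equal. From time $n$ on, the input therefore has no more energy than the output, which is (13). □

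The modulus of $F_n$ is close to $1$ wherever $\chi_n$ is small, but its phase need not be small there. We next remove the part of the phase that is caused by small values of $\chi_n$.

Fix a smooth function $\zeta:[0,1]\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,1]$. Define

$$\nu_n=-\tfrac12(1-\zeta(\chi_n))\log(1-\chi_n),\qquad\chi_n^*(\omega)=\sup_{\tau\in\mathbb R}\frac{\chi_n(\omega+\tau)}{(1+n|\tau|)^{3/4}}.$$

The function $\nu_n$ is smooth and nonnegative, and it vanishes where $\chi_n\le1/4$. Also,

$$\chi_n\le\chi_n^*\le1,\qquad\chi_{2n}^*\le\chi_n^*,\qquad\chi_n^*(\omega+\tau)\le(1+n|\tau|)^{3/4}\chi_n^*(\omega).\tag{14}$$

**Lemma 2.** *We have $\langle(\chi_n^*)^2\rangle\lesssim k/n$. Moreover, there is a real polynomial $E_n$ of degree less than $3n$ such that*

$$E_n(0)=e^{-\langle\nu_n\rangle},\qquad\sum_{t\ge3n}(E_n*v)_t^2\le2k^2/T,$$

*and, on the unit circle,*

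$$|E_n|\le\sqrt2,\qquad|1-E_n|\lesssim\chi_n^*+\min(1,|\tilde\nu_n|).\tag{15}$$

*Proof.* We drop the subscript $n$. Fix a Schwartz function $\kappa$ whose Fourier transform equals $1$ on $[-1,1]$. Since $\chi$ has degree less than $n$,

$$\chi(\omega)=\int_{\mathbb R}n\kappa(n(\omega-s))\chi(s)\,ds.\tag{16}$$

We apply (16) at $\omega+\tau$, and use $\chi^2\le\chi$ and $(1+n|\tau|)(1+n|\tau-s|)\ge1+n|s|$. This gives

$$\chi^*(\omega)^2\lesssim\int_{\mathbb R}n(1+n|s|)^{-3/2}\chi(\omega+s)\,ds.$$

Averaging over $\omega$ and using (11) proves the first claim.

Differentiating (16) gives $|\chi^{(r)}|\lesssim n^r\chi^*$ for $r=1,2$. Let $\mu=-\frac12\zeta(\chi)\log(1-\chi)$. This is a fixed smooth function of $\chi$ that vanishes at $\chi=0$, so $|\mu^{(r)}|\lesssim n^r\chi^*$ for $r=0,1,2$.

By (14), the numerator in (8) is $O((n\tau)^2\chi^*(\omega))$ for $\tau\le1/n$, and $O((n\tau)^{3/4}\chi^*(\omega))$ for $\tau>1/n$. Integration gives $|\tilde\mu'|\lesssim n\chi^*$. Thus $G=\exp(\mu+i\tilde\mu)$ satisfies

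$$|G|\le\sqrt2,\qquad|G'|\lesssim n\chi^*.$$

The Fourier coefficients of $G$ are real and vanish at negative frequencies. The circular convolution of $G$ with $\mathcal J_n$ is therefore a real polynomial $P$ in $e^{i\omega}$, of degree at most $2n-2$. It satisfies $|P|\le\sqrt2$ and $P(0)=e^{\langle\mu\rangle}$. By (14),

$$|P(e^{i\omega})-G(\omega)|\lesssim\chi^*(\omega)\int_{\mathbb R}n(1+n|\tau|)^{-4+7/4}\,d\tau\lesssim\chi^*(\omega).$$

Set $E=PF$. Since $F$ has no zeros in the closed disk and $\log|F|=-\mu-\nu$, we have $GF=e^{-\nu-i\tilde\nu}$. Hence $E(0)=e^{-\langle\nu\rangle}$, $|E|\le\sqrt2$ and $|E-e^{-\nu-i\tilde\nu}|\lesssim\chi^*$.

Where $\chi\le1/4$, we have $|1-e^{-\nu-i\tilde\nu}|\le\min(2,|\tilde\nu|)$. Elsewhere this quantity is at most $2\le8\chi^*$. This proves (15).

Finally, for $t\ge3n$, the value $(E*v)_t$ depends only on $(F*v)_s$ with $s\ge n$. The residual bound follows from (13) and $|P|\le\sqrt2$. □

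We now collect these filters over all levels. For a weight $\mathcal E$ on the cells, we write $\mathcal E(S)=\sum_{q\in S}\mathcal E(q)$.

**Theorem 1.** *There are a set $\mathcal G\subseteq\{j_0,\ldots,J\}$ and real polynomials $\phi_j$, $j\in\mathcal G$, of degree less than $3n_j$ and with $\phi_j(0)=0$, that have the following properties.*

*(a) Only $O(\Gamma)$ times $t\le T$ lie outside $\bigcup_{j\in\mathcal G}I_j$.*

*(b) On the unit circle, $|1-\phi_j|\le4$. The residual $r_j=(1-\phi_j)*v$ satisfies $\sum_{t\ge3n_j}r_{j,t}^2\le16k^2/T$.*

*(c) Let $\mathcal E\ge0$ satisfy $\mathcal E(\mathcal Q_j)\le\gamma2^j$ for every $j$, and $\mathcal E(S)\le\gamma(|S|+\log T)$ for every connected $S$. Then*

$$\sum_{j\in\mathcal G}\sum_{q\in\mathcal Q_j}|\phi_j(e^{i\omega_q})|^2\,\mathcal E(q)\lesssim\gamma\Gamma.\tag{17}$$

*Proof.* Let $m_j=\langle\nu_{n_j}\rangle$. By (12), $\sum_{j=j_0}^J2^jm_j\lesssim\Gamma$. Take

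$$\mathcal G=\{j:m_j\le1\},\qquad\phi_j=1-e^{m_j}E_{n_j}.$$

Part (a) follows from this sum and (6). Part (b) follows from Lemma 2, since $\sqrt2e<4$.

For (c), we consider only cells of level at least $j_0$. For $q\in\mathcal Q_j$, let $b(q)$ be the supremum of $\chi_{n_j}^*$ on the arc of $q$, and let $a(q)=\min(1,|\tilde\nu_{n_j}(\omega_q)|)$. For $j\in\mathcal G$, (15) gives

$$|\phi_j(e^{i\omega_q})|^2\lesssim m_j+b(q)^2+a(q)^2.\tag{18}$$

The first term contributes at most $\gamma\sum_j2^jm_j\lesssim\gamma\Gamma$ to (17).

For the second term, (14) shows that $\chi_{n_j}^*$ varies by at most a constant factor on an arc of level $j$. Lemma 2 then gives $\sum_{q\in\mathcal Q_j}b(q)^2\lesssim k$, so $\sum_qb(q)^2\lesssim\Gamma$. Also by (14), $b$ does not increase from a parent to a child. Since $\mathcal Q_{j_0}$ is a cycle, the set

$$S_s=\mathcal Q_{j_0}\cup\{q:b(q)>s\}$$

is connected for every $s\in(0,1)$. Using (6), we obtain

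$$\sum_qb(q)^2\mathcal E(q)\le\int_0^12s\,\mathcal E(S_s)\,ds\le\gamma\Big(2^{j_0+1}+\sum_qb(q)^2+\log T\Big)\lesssim\gamma\Gamma.$$

For the third term, we claim that $S_s'=S_{1/4}\cup\{q:a(q)>s\}$ is connected and has $O(\Gamma/s)$ cells.

Fix a level $j$. If it contains no cell of $S_{1/4}$, then $\nu_{n_j}=0$, and it contains no cell of $S_s'$ either. Otherwise, its cells outside $S_{1/4}$ form at most $|S_{1/4}\cap\mathcal Q_j|$ maximal runs of consecutive cells.

On the union of the arcs of a run, $\nu_{n_j}$ vanishes. Since $\nu_{n_j}\ge0$, formula (7) shows that $\tilde\nu_{n_j}$ is nonincreasing there. The cells of the run with $a(q)>s$ thus form an initial stretch and a final stretch, possibly empty. A nonempty stretch is adjacent to $S_{1/4}$, so $S_s'$ is connected.

In each stretch, all cells but at most one have $|\tilde\nu_{n_j}|>s$ on their whole arc. Kolmogorov's inequality therefore gives

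$$|S_s'|\lesssim|S_{1/4}|+\sum_j2^jm_j/s\lesssim\Gamma/s,$$

where we used $|S_{1/4}|\le2^{j_0+1}+16\sum_qb(q)^2$. This proves the claim. Hence

$$\sum_qa(q)^2\mathcal E(q)\le\int_0^12s\,\mathcal E(S_s')\,ds\lesssim\gamma\Gamma,$$

and (17) follows from (18). □

## IV. CANCELLING AN UNKNOWN INTERFERENCE

The algorithm keeps two potentials bounded. Both are built from

$$\Lambda(g,h)\triangleq\exp(gh-h^2).$$

The first potential grows when the cleaned signal has excess energy along a short walk in the cell graph. Let $m=\lceil\frac14\log_2T\rceil$, and let $\mathcal F$ be the family of vertex sets of walks with at most $m-1$ steps. Then $|\mathcal F|\le2T\cdot5^m\le10T^{1.6}$.

To each $q\in\mathcal Q_j$ we attach the two vectors in $\mathbb R^T$ with entries

$$2^{-(j+1)/2}\cos(\omega_qt)\,\mathbb 1_{t\in I_j},\qquad2^{-(j+1)/2}\sin(\omega_qt)\,\mathbb 1_{t\in I_j}.\tag{19}$$

Let $B_S$ be the matrix whose columns are the vectors attached to the cells of $S$. With $\beta$ a standard Gaussian vector, set

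$$U_t=\frac1{|\mathcal F|}\sum_{S\in\mathcal F}\mathbb E_\beta\prod_{s\le t}\Lambda\big(g_s,(B_S\beta)_s\big).\tag{20}$$

The second potential grows when an autoregression on the past estimates $w_s$ would have improved our predictions. Let $\eta\in(0,1]$ be an absolute constant, chosen in Lemma 7. For $6\le j\le J$, $\varphi\in\mathbb R^{p_j}$ and $t>p_j$, let

$$h_t(\varphi)=\sum_{l=1}^{p_j}\varphi_lw_{t-l}-w_t.$$

At the start of block $I_j$, we form the Gaussian probability measure

$$\pi_j(d\varphi)\propto\exp\Big(-p_j\|\varphi\|^2-\eta^2\sum_{p_j<s\le2^j}h_s(\varphi)^2\Big)d\varphi.\tag{21}$$

We then set

$$Z_{j,t}=\int\prod_{s\in I_j,\,s\le t}\Lambda\big(g_s,\eta h_s(\varphi)\big)\,\pi_j(d\varphi),\qquad Z_t=\prod_{j=6}^J\frac{1+Z_{j,t}}2,\tag{22}$$

where $Z_{j,t}=1$ before block $I_j$ starts.

For $t\le64$, we predict $\hat x_t=0$. For $t\in I_j$ with $j\ge6$, the past determines the continuous nonincreasing function

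$$\begin{aligned}f_t(\xi)={}&\frac1{|\mathcal F|}\sum_{S\in\mathcal F}\mathbb E_\beta\Big\{[(B_S\beta)_t]_{1/2}\prod_{s<t}\Lambda\big(g_s,(B_S\beta)_s\big)\Big\}\\&+\frac{Z_{t-1}}{1+Z_{j,t-1}}\int\Big[\eta\Big(\sum_l\varphi_lw_{t-l}-\xi\Big)\Big]_{1/2}\prod_{s\in I_j,\,s<t}\Lambda\big(g_s,\eta h_s(\varphi)\big)\,\pi_j(d\varphi).\end{aligned}\tag{23}$$

We predict as follows.

- If $f_t(X)\ge0$, set $\hat x_t=X$.
- Otherwise, if $f_t(-X)\le0$, set $\hat x_t=-X$.
- Otherwise, find by bisection a point $\hat x_t\in[-X,X]$ with $|f_t(\hat x_t)|\le1/T$.

In operation counts, an arithmetic operation or an evaluation of an elementary function or of the normal distribution function has unit cost.

**Lemma 3.** *For every observation sequence, $U_t+Z_t\le3$ for all $t\le T$. The algorithm uses $O(T^3+T\log(2+X))$ operations in total.*

*Proof.* For $|g|\le1$ and all real $h$,

$$\Lambda(g,h)\le\Lambda(g,[h]_{1/2})\le1+g[h]_{1/2}.\tag{24}$$

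The first inequality holds because $gh-h^2$ is concave in $h$, with its maximum at $g/2$. The second follows from $e^{z-z^2}\le1+z$ for $|z|\le1/2$.

Both potentials equal $1$ up to time $64$. After that, (24) gives

$$U_t+Z_t-U_{t-1}-Z_{t-1}\le g_tf_t(w_t).$$

By (4), $w_t-\hat x_t$ is zero or has the sign of $g_t$. Since $f_t$ is nonincreasing, $g_tf_t(w_t)\le g_tf_t(\hat x_t)$. In the first two cases of the prediction rule, this product is nonpositive because $|x_t|\le X$. In the third case, it is at most $1/T$. Summing over $t$ proves the bound.

Each weighted measure in (23) is a multiple of a Gaussian measure. Its mass, mean and covariance follow rank-one updates. These cost $O(m^2)$ for each $S$, and $O(p_j^2)$ for the autoregression, so the total is $O(T^2)$ per sample. Forming $\pi_j$ costs $O(2^{3j})$ once per block.

The expectation of a clipped scalar Gaussian has a closed form. After these updates, each further evaluation of $f_t$ therefore costs $O(1)$. The Lipschitz constant of $f_t$ is at most $Z_{t-1}\le3$, so bisection takes $O(\log(2+XT))$ steps. □

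The remaining lemmas hold for arbitrary $g\in[-1,1]^T$ and $w\in\mathbb R^T$, with the potentials defined by (20)–(22). Define the energy of a cell $q\in\mathcal Q_j$ as

$$\mathcal E_g(q)=2^{-j-1}\Big|\sum_{t\in I_j}g_te^{i\omega_qt}\Big|^2.$$

Parseval's identity gives $\mathcal E_g(\mathcal Q_j)\le2^j$.

**Lemma 4.** *If $U_T\le3$, then $\mathcal E_g(S)\lesssim|S|+\log T$ for every connected set $S$.*

*Proof.* The outer products of all the vectors (19) of level $j$ sum to the coordinate projection onto $I_j$. Hence $B_S^\top B_S\preceq I$. Also, $\operatorname{tr}(B_S^\top B_S)=|S|/2$ and $\|B_S^\top g\|^2=\mathcal E_g(S)$.

For $S\in\mathcal F$, the expectation in (20) at time $T$ equals

$$\frac{\exp\big(\frac12g^\top B_S(I+2B_S^\top B_S)^{-1}B_S^\top g\big)}{\sqrt{\det(I+2B_S^\top B_S)}}\ge\exp\Big(\frac{\mathcal E_g(S)}6-\frac{|S|}2\Big).$$

It follows that $\mathcal E_g(S)\le6\log(3|\mathcal F|)+3m\lesssim m$ for $S\in\mathcal F$.

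For any connected $S$, traversing a spanning tree gives a walk that covers $S$ in fewer than $2|S|$ steps. Cutting this walk covers $S$ by at most $2|S|/m+1$ members of $\mathcal F$, which proves the lemma. □

We next bound the cost of learning the autoregressions. Let $H_{p,N}(w)$ be the $(N-p)\times p$ Hankel matrix with $(r,l)$ entry $w_{r+l-1}$. Its rows are the regressors at times $p+1,\ldots,N$, each written in reverse order. For $\lambda>0$, define

$$D_\lambda(p,N)=\log\det\big(I+\lambda H_{p,N}(w)^\top H_{p,N}(w)\big).$$

The following monotonicity lets the costs of successive blocks telescope, although their regressions have different dimensions.

**Lemma 5.** *If $2p+1\le N$, then $D_\lambda(p,N)\le D_\lambda(p+1,N)$.*

*Proof.* By rescaling $w$, we may take $\lambda=1$. Let $r=N-p-1\ge p$, and let $H$ be the $r\times p$ Hankel matrix of $w$. Appending a column $\mathbf b$ to $H$ multiplies $\det(I+HH^\top)=\det(I+H^\top H)$ by

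$$1+\mathbf b^\top(I+HH^\top)^{-1}\mathbf b=1+\min_\alpha\big(\|\alpha\|^2+\|\mathbf b-H\alpha\|^2\big).$$

Define

$$\rho(d)=\min_{\alpha\in\mathbb R^d}\Big\{\|\alpha\|^2+\sum_{t=d+1}^{N-1}\Big(w_t-\sum_{l=1}^d\alpha_lw_{t-l}\Big)^2\Big\}.$$

The matrix $H_{p+1,N}(w)$ is $H$ with one more column, and the corresponding factor is $1+\rho(p)$. The matrix $H_{p,N}(w)$ is $H$ with one more row, and by transposition its factor is $1+\rho(r)$. Padding a minimizer with zeros shows that $\rho(r)\le\rho(p)$. □

Set $\lambda_j=\eta^2/p_j$ and

$$\Delta_j=D_{\lambda_j}(p_j,2^{j+1})-D_{\lambda_j}(p_j,2^j)\ge0.$$

**Lemma 6.** *Let $v\in\mathcal V(k,A)$ and $u=(v_t-w_t)_{t\le T}$. Then*

$$\sum_{j=j_0}^J\Delta_j\lesssim\Gamma+\eta^2\|u\|^2.\tag{25}$$

*Proof.* For $j\le J+1$, write $H_j=H_{p_j,2^j}$ and $D_j=D_{\lambda_j}(p_j,2^j)$. The matrix $H_j(v)$ has rank at most $k$. By the Eckart–Young theorem, the squared singular values of $H_j(w)$ after the $k$ largest sum to at most $\|H_j(u)\|_F^2$.

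We apply Lemma 5 repeatedly, and then use $\log\frac{1+2s}{1+s}\le\min(1,s)$ for $s\ge0$. This gives

$$D_{\lambda_j}(p_j,2^{j+1})\le D_{2\lambda_{j+1}}(p_{j+1},2^{j+1})\le D_{j+1}+k+\lambda_{j+1}\|H_{j+1}(u)\|_F^2.$$

The entry $u_t$ occurs in $H_j(u)$ at most $t$ times, and only if $t<2^j$. Therefore

$$\sum_j\lambda_j\|H_j(u)\|_F^2\le\eta^2\sum_tu_t^2\sum_{j:\,2^j>t}\frac{4t}{2^j}\le8\eta^2\|u\|^2.$$

Since $D_{j_0}\ge0$, telescoping yields $\sum_j\Delta_j\le D_{J+1}+O(\Gamma)+8\eta^2\|u\|^2$.

It remains to bound $D_{J+1}$. With $H=H_{J+1}$, we have

$$H(w)^\top H(w)\preceq2H(v)^\top H(v)+2H(u)^\top H(u).$$

For positive semidefinite $P$ and $Q$, we also have $\log\det(I+P+Q)\le\log\det(I+P)+\operatorname{tr}Q$. Each sample occurs in $H$ at most $p_{J+1}$ times, so

$$D_{J+1}\le k\log(1+2A^2T/k)+2\eta^2\|u\|^2.$$

This proves (25). □

We can now show that bounded potentials leave little correlation between the cleaned signal and the error of the interference estimate.

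**Lemma 7.** *There is an absolute constant $\eta\in(0,1]$ with the following property. If $U_T+Z_T\le3$, then for all $k$, $A$ and $v\in\mathcal V(k,A)$, the vector $u=(v_t-w_t)_{t\le T}$ satisfies*

$$\sum_{t=1}^Tg_tu_t\le\frac14\|u\|^2+O(\Gamma).\tag{26}$$

*Proof.* If $j_0>J$, then $T\lesssim k$, and (26) follows from $g_tu_t\le u_t^2/4+1$. Let $j_0\le J$. Until $\eta$ is chosen, no implicit constant depends on it.

Assume first that $v$ satisfies (9). Take $\mathcal G$, $\phi_j$ and $r_j$ from Theorem 1. Since $3n_j<p_j$, we may regard the coefficients of $\phi_j$ as a vector in $\mathbb R^{p_j}$. For $t>p_j$,

$$u_t=r_{j,t}+(\phi_j*u)_t+h_t(\phi_j).\tag{27}$$

By Theorem 1(a), the times outside the blocks of $\mathcal G$ contribute $O(\sqrt\Gamma\,\|u\|)$ to $\sum_tg_tu_t$. On the remaining times, we treat the three terms of (27) separately. Sums over $j$ below run over $\mathcal G$.

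For the first term, Theorem 1(b) gives

$$\sum_j\sum_{t\in I_j}g_tr_{j,t}\le\sum_j2^{j/2}\frac{4k}{\sqrt T}\lesssim k.\tag{28}$$

For the second term, let $\psi_{j,s}=\sum_l\phi_{j,l}\,g_{s+l}\mathbb 1_{s+l\in I_j}$. This sequence is supported on $I_{j-1}\cup I_j$, which has fewer than $2^{j+1}$ elements. The discrete Parseval identity gives

$$\|\psi_j\|^2+2^{j+1}\|\phi_j\|^2=\sum_{q\in\mathcal Q_j}|\phi_j(e^{i\omega_q})|^2\big(\mathcal E_g(q)+1\big).$$

By Lemma 4, Theorem 1(c) applies to the weight $\mathcal E_g+1$ with $\gamma\lesssim1$. Hence

$$\sum_j\big(\|\psi_j\|^2+p_j\|\phi_j\|^2\big)\lesssim\Gamma.\tag{29}$$

Each time lies in the support of at most two of the $\psi_j$, so

$$\sum_j\sum_{t\in I_j}g_t(\phi_j*u)_t=\sum_j\sum_s\psi_{j,s}u_s\lesssim\sqrt\Gamma\,\|u\|.\tag{30}$$

For the third term, write $Z_{j,T}=\int e^{-Q_1}d\varphi\big/\int e^{-Q_0}d\varphi$. Here $Q_0\ge0$ is the negative of the exponent in (21), and

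$$Q_1(\varphi)=p_j\|\varphi\|^2+\eta^2\sum_{p_j<t\le2^{j+1}}h_t(\varphi)^2-\eta\sum_{t\in I_j}g_th_t(\varphi).$$

Both functions are quadratic, and the ratio of the determinants of their Hessians is $e^{\Delta_j}$. Thus

$$\log Z_{j,T}=\min Q_0-\min Q_1-\Delta_j/2\ge-Q_1(\phi_j)-\Delta_j/2.\tag{31}$$

Every factor of $Z_T$ is at least $\frac12\max(1,Z_{j,T})$. Since $Z_T\le3$, we get $\sum_j\log Z_{j,T}\le\log3+J\log2\lesssim\Gamma$.

By (27), $h_t(\phi_j)=((1-\phi_j)*u)_t-r_{j,t}$. For $t>p_j$, the convolution involves only $u_s$ with $s>p_j-3n_j>2^{j-3}$. Theorem 1(b) therefore gives

$$\sum_j\sum_{p_j<t\le2^{j+1}}h_t(\phi_j)^2\le32\sum_j\Big(k+\sum_{2^{j-3}<s\le2^{j+1}}u_s^2\Big)\lesssim\Gamma+\|u\|^2.\tag{32}$$

We sum (31) over $j$, insert (25), (29) and (32), and divide by $\eta$. The result is

$$\sum_j\sum_{t\in I_j}g_th_t(\phi_j)\lesssim\eta\|u\|^2+\Gamma/\eta.$$

Combining this with (28) and (30), and using $\sqrt\Gamma\,\|u\|\le\eta\|u\|^2+\Gamma/\eta$, we find an absolute constant $c_1\ge1$ such that

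$$\sum_{t=1}^Tg_tu_t\le c_1\big(\eta\|u\|^2+\Gamma/\eta\big).\tag{33}$$

Now let $v\in\mathcal V(k,A)$ be arbitrary. Put $v_t^\circ=e^{-\delta t}v_t$ with $\delta=k/(AT^2)$. Then $v^\circ$ belongs to $\mathcal V(k,A)$ and satisfies (9). Moreover, $|v_t-v_t^\circ|\le k/T\le1$ for $t\le T$. For $u^\circ=v^\circ-w$, it follows that

$$\sum_tg_tu_t\le\sum_tg_tu_t^\circ+k,\qquad\|u^\circ\|^2\le2\|u\|^2+2k.$$

Applying (33) to $v^\circ$ with $\eta=1/(8c_1)$ proves (26). □

**Theorem 2.** *There is an absolute constant $c_0$ such that the following holds. For every horizon $T$, every $x\in[-X,X]^T$, all $1\le k\le T$ and $A\ge1$, and every $v\in\mathcal V(k,A)$, the algorithm satisfies*

$$R_T(v)+\frac12\sum_{t=1}^T(v_t-w_t)^2\le c_0\,k\log\frac{eAT}k.\tag{34}$$

*The algorithm is deterministic, does not depend on $k$ or $A$, and uses $O(T^3+T\log(2+X))$ operations.*

*Proof.* Suppose first that $T$ is a power of two and at least $128$. Lemmas 3 and 7 give (26). Since $x_t-v_t=g_t-u_t$,

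$$R_T(v)=2\sum_tg_tu_t-\|u\|^2\le-\tfrac12\|u\|^2+O(\Gamma),$$

which is (34).

For other $T$, run the algorithm with the horizon rounded up to the next such power, and stop at time $T$. In the analysis, extend the sequences by $g_t=0$ and $w_t=v_t$. Since $\Lambda(0,h)\le1$, the potentials do not increase on the added rounds, so Lemma 7 still applies. The added rounds have $u_t=0$, and $\Gamma$ changes by at most a constant factor. □

To obtain (1), run the algorithm on $x/2$ with $X=1/2$ and double its predictions.

We finally return to the contraction levels. Let $\mathbb E_t$ denote conditional expectation given the history before time $t$. In the model (2), assume the following.

- The clean signal satisfies $|y_t|\le1/2$, $\mathbb E_ty_t=0$ and $\mathbb E_ty_t^2=\sigma_t^2$.
- The levels $\sigma_t^2$ form a fixed sequence with at most $2C+1$ constant segments.
- The interference $v\in\mathcal V(k,A)$ is fixed, and $d_t$ is any function of the history that keeps $|x_t|\le X$.

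We feed $g_t^2$ to the Follow-the-Leading-History algorithm of Hazan and Seshadhri [21], and call its predictions $\hat\sigma_t^2\in[0,1]$. For the square loss with targets in $[0,1]$, that algorithm has regret $O(\log(eT))$ against the best constant on every interval. It uses $O(T)$ operations per sample.

**Theorem 3.** *Let $\Omega=c_0k\log(eAT/k)+\mathbb E\sum_td_t^2$. Then*

$$\mathbb E\sum_{t=1}^T(g_t-y_t)^2\le6\Omega,\qquad\mathbb E\sum_{t=1}^T(\hat\sigma_t^2-\sigma_t^2)^2\le O\big((C+1)\log(eT)\big)+2\Omega.\tag{35}$$

*Further, let $l(y;\theta)=\frac12(\theta y^2-\log\theta)$ be the Gaussian log-loss up to a constant. Suppose that a tracker with precisions in $[1,M]$ has regret at most $R$ against a fixed sequence $\theta_t^*\in[1,M]$, on every input in $[-1,1]^T$. When it is run on $g$, its outputs $\theta_t$ satisfy*

$$\mathbb E\sum_{t=1}^T\big(l(y_t;\theta_t)-l(y_t;\theta_t^*)\big)\le R+M\Omega/2.\tag{36}$$

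*Proof.* We have $g_t=[y_t+a_t]_1$, where $a_t=v_t+d_t-\hat x_t$ is determined by the history. If $|a_t|\le1/2$, then $\mathbb E_tg_t^2=\sigma_t^2+a_t^2$. Moving $a_t$ outward from $\pm1/2$ cannot decrease $|g_t|$. Hence

$$\epsilon_t\triangleq\mathbb E_tg_t^2-\sigma_t^2\ge0.$$

Also, $\mathbb E_t(x_t-v_t)^2=\sigma_t^2+d_t^2$ and $v_t-w_t=g_t-y_t-d_t$. Taking expectations in (34) gives

$$\mathbb E\sum_t\epsilon_t+\frac12\mathbb E\sum_t(g_t-y_t-d_t)^2\le\Omega.\tag{37}$$

The first bound in (35) follows from $(g_t-y_t)^2\le2(g_t-y_t-d_t)^2+2d_t^2$.

For the second bound, observe that

$$\begin{aligned}\mathbb E_t\big[(\hat\sigma_t^2-g_t^2)^2-(\sigma_t^2-g_t^2)^2\big]&=(\hat\sigma_t^2-\sigma_t^2)^2-2(\hat\sigma_t^2-\sigma_t^2)\epsilon_t\\&\ge(\hat\sigma_t^2-\sigma_t^2)^2-2\epsilon_t.\end{aligned}$$

We sum over $t$, apply the interval guarantee on each segment, and use (37).

Finally, the regrets of round $t$ measured on $y_t$ and on $g_t$ differ by $\frac12(\theta_t-\theta_t^*)(y_t^2-g_t^2)$. The conditional mean of this difference is at most $M\epsilon_t/2$, so (37) gives (36). □

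## V. COMPARISONS

We compare the algorithm with two oracles. The first knows the recurrence of the interference, and hence its frequencies. The second observes the clean EMG signal.

### A. Oracle with Frequencies

This oracle only has to learn $k$ linear coefficients. The standard Bayesian lower bound for online regression (see [4]) shows that it cannot improve on the order of (1). We include the argument.

**Theorem 4.** *Let $1\le k\le T$. For every predictor, possibly randomized, there are $x\in\{-1,1\}^T$ and a $k$-periodic $v\in\mathcal V(k,1)$ such that*

$$\mathbb E\sum_{t=1}^T(x_t-\hat x_t)^2-\sum_{t=1}^T(x_t-v_t)^2\gtrsim k\log\frac{eT}k.$$

*Proof.* Draw $v_1,\ldots,v_k$ independently and uniformly from $[-1,1]$, and extend them periodically. Given $v$, draw independent signs $x_t$ with means $v_t$. The expected regret is $\sum_t\mathbb E(\hat x_t-v_t)^2$.

After $l$ samples from the same residue class, the expected posterior variance of $v_t$ is $2/(3(l+2))$. The expected regret is therefore at least

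$$k\sum_{l=0}^{\lfloor T/k\rfloor-1}\frac2{3(l+2)}\gtrsim k\log\frac{eT}k.$$

Some realization of $(x,v)$ attains at least this average. □

Consequently, for every fixed exponent $b$ and $1\le A\le(eT/k)^b$, the minimax square-loss regret against $\mathcal V(k,A)$ on $[-1,1]^T$ is $\Theta(k\log(eT/k))$. The lower bound uses the single known recurrence $v_t=v_{t-k}$. Our algorithm matches it against all recurrences of all orders at once.

### B. Oracle with the Clean Signal

This oracle can run the tracker of [21] on $y_t^2$ and obtain expected cumulative squared error $O((C+1)\log T)$. By Theorem 3, the interference adds $O(k\log(eAT/k))$ to this bound. The extra term is paid once, however many contractions occur.

By (36), the same additive comparison holds for log-loss trackers such as that of [1], with a factor $M$. Their regret is then measured on the muscle signal itself, which they never observe.

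## VI. CONCLUSION

We gave a deterministic polynomial-time algorithm that predicts every bounded sequence with minimax-order regret against bounded solutions of unknown linear recurrences. It needs no reference input, model order or frequency separation. Placed before a variance tracker, it turns a guarantee about the recorded power into a guarantee about the contraction level.

The result has three limitations. The amortized cost is $O(T^2)$ per sample and the constants are not optimized, so the algorithm is not a real-time implementation. The comparator must stay bounded for all time, which excludes growing modes. Finally, the lower bound matches the upper bound only when $A$ is at most polynomial in $T/k$.

## REFERENCES

[1] K. Gokcesu, H. Gokcesu, E. Ertan, and M. Ergeneci, "An online algorithm for detecting and tracking the muscle contraction levels with EMG signals," preprint.

[2] B. Widrow *et al.*, "Adaptive noise cancelling: Principles and applications," *Proceedings of the IEEE*, vol. 63, no. 12, 1975.

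[3] A. Nehorai, "A minimal parameter adaptive notch filter with constrained poles and zeros," *IEEE Transactions on Acoustics, Speech, and Signal Processing*, vol. 33, no. 4, 1985.

[4] V. Vovk, "Competitive on-line statistics," *International Statistical Review*, vol. 69, no. 2, 2001.

[5] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, vol. 43, no. 3, 2001.

[6] G. Tang, B. N. Bhaskar, and B. Recht, "Near minimax line spectral estimation," *IEEE Transactions on Information Theory*, vol. 61, no. 1, 2015.

[7] A. Juditsky and A. Nemirovski, "Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities," *Applied and Computational Harmonic Analysis*, vol. 27, no. 2, 2009.

[8] Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovskii, "Adaptive denoising of signals with local shift-invariant structure," arXiv:1806.04028.

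[9] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383.

[10] E. Hazan, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "Spectral filtering for general linear dynamical systems," arXiv:1802.03981.

[11] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," arXiv:2002.02064.

[12] A. Marsden and E. Hazan, "The power of second order methods for sequence preconditioning," arXiv:2605.08390.

[13] C.-F. Pai and Y. Zheng, "Online nonstochastic prediction: Logarithmic regret via predictive online least squares," arXiv:2605.04364.

[14] Y. Ran-Milo, A. Assos, and E. Hazan, "A memory efficient unified algorithm for online learning of linear dynamical systems," arXiv:2607.02050.

[15] I. D. Landau, "Unbiased recursive identification using model reference adaptive techniques," *IEEE Transactions on Automatic Control*, vol. 21, no. 2, 1976.

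[16] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Transactions on Information Theory*, vol. 56, no. 4, 2010.

[17] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," in *Proceedings of AISTATS*, 2005.

[18] W. M. Koolen and T. van Erven, "Second-order quantile methods for experts and combinatorial games," in *Proceedings of COLT*, 2015.

[19] A. Zygmund, *Trigonometric Series*, 3rd ed. Cambridge University Press, 2002.

[20] A. V. Oppenheim and R. W. Schafer, *Discrete-Time Signal Processing*, 3rd ed. Pearson, 2010.

[21] E. Hazan and C. Seshadhri, "Efficient learning algorithms for changing environments," in *Proceedings of ICML*, 2009.
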